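# The Cost of Early Mistakes in Optimistic Adaptive Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adaptive submodular bandit, a learner repeatedly chooses $K$ of $L$ items, which succeed independently with unknown probabilities. Gabillon et al. proposed the algorithm OASM for this problem. They bounded its $n$-episode regret against the greedy policy by $O(KL\Delta^{-2}\log n)$ plus a constant, where $\Delta$ is the smallest greedy gap. We determine how far this bound on OASM can be improved when the reward is a known monotone submodular function of the successful chosen items, with gains at most one. If all success probabilities lie in $[\rho,1-\rho]$, the regret is

$$O\!\left(\frac{KL}{\Delta^2}\min\Big\{\log n,\ K\log\frac1\rho+\log\frac L\Delta\Big\}+\frac L\Delta\log n\right).$$

We construct coverage problems that attain this bound up to an absolute constant, provided that $K$ is large, $5K\le L\le 2^{K/5}$, $\Delta K^2$ is small, $\rho\le1/4$, and $n\ge(L/\Delta)^8$. In this range, the original rate is therefore tight up to horizons exponential in $K$. Yet on any fixed problem with probabilities in $(0,1)$ and no greedy ties, OASM leaves the greedy path before the last step only finitely often in expectation. Its asymptotic coefficient of $\log n$ is at most $2L/\Delta$.

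## 1 Introduction

Many selection problems, such as placing unreliable sensors or asking users about their preferences, reveal the outcome of each choice before the next is made. Under adaptive submodularity, the greedy policy is near optimal for these problems [5]. Gabillon, Kveton, Wen, Eriksson, and Muthukrishnan [4] showed how to learn this policy when the outcome probabilities are unknown. Their algorithm, OASM, acts greedily on upper confidence bounds.

Their analysis charges a wrong choice at step $k$ with all the reward that the greedy policy could still collect. Early mistakes are therefore expensive, and the bound grows with the inverse square of the gap. The authors note that this charge may be loose. They leave a tighter bound open, because it would require knowing in which contexts the mistakes are made.

We answer this question with three results, for rewards that depend only on the successful chosen items. First, if every item can both succeed and fail, and the greedy choices are unique, then early mistakes have a finite expected number. The reason is that a failure changes no gain, so an item that nearly wins at one step comes even closer at the next. Second, under the same assumptions, we find the coefficient of $\log n$ in the regret, exactly when each item has a unique closest context. Finally, and this is our main construction, we show that early mistakes can persist for exponentially many episodes, each costing a constant fraction of the return. This lower bound on OASM matches our upper bound in all five parameters, in the range stated in the abstract.

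## 2 Adaptive Submodularity

Let $I=\{1,\dots,L\}$ and $1\le K<L$. Item $i$ *succeeds*, $\phi[i]=1$, with probability $p_i$, and *fails* otherwise. The states are independent. A policy chooses $K$ distinct items one at a time and sees the state of each. The reward for the chosen set $A$ is

$$f(A,\phi)=h(\{i\in A:\phi[i]=1\}),\tag{1}$$

where $h$ is monotone and submodular, $h(\emptyset)=0$, and $0<h(\{i\})\le1$. This is the model of [4, Section 3.1] when the reward depends only on the chosen items and their states. Their assumption that a failed item has zero gain then gives the form (1).

An *observation* $\mathbf y$ records the states of the items chosen so far. We write $\phi\sim\mathbf y$ if $\phi$ agrees with it. Let $X$ be the set of successes in $\mathbf y$. For an unchosen item $i$, define

$$\bar g_i(\mathbf y)=h(X\cup\{i\})-h(X),\qquad g_i(\mathbf y)=p_i\bar g_i(\mathbf y),\qquad \Delta_i(\mathbf y)=g^*(\mathbf y)-g_i(\mathbf y),$$

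where $g^*(\mathbf y)$ is the largest $g_j(\mathbf y)$ over unchosen $j$. We call these quantities the *gain*, *expected gain*, and *gap* of $i$.

The greedy policy $\pi^g$ chooses an item $i^*(\mathbf y)$ with zero gap. A *context* is an observation at which $\pi^g$ makes one of its $K$ choices, and $\mathcal Y_k$ is the set of contexts at step $k$. The policy $\pi^g$ passes through a context $\mathbf y$ exactly when $\phi\sim\mathbf y$.

## 3 Regret of OASM

### 3.1 Model

The learner knows $h$ but not $p$. In episode $t$, it chooses a set $A_t$ under a fresh state $\phi_t$, where $\pi^g$ would choose $A_t^g$. Its regret is

$$R(n)=\mathbb E\sum_{t=1}^n\big[f(A^g_t,\phi_t)-f(A_t,\phi_t)\big].$$

Since $\pi^g$ need not be optimal, a deviation from it can contribute negative regret.

Let $\mathcal P=\mathcal P(L,K,\Delta,\rho)$, with $\Delta,\rho>0$, be the class of problems such that:

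- $p_i\in[\rho,1-\rho]$ for all $i$;
- in every context, every unchosen item other than $i^*(\mathbf y)$ has gap at least $\Delta$.

Any problem with $0<p_i<1$ and unique greedy choices belongs to such a class. In $\mathcal P$, every context has probability at least $\rho^K$ and satisfies $\Delta\le g^*(\mathbf y)\le1$. On this class, Theorem 1 of [4] gives

$$R(n)=O\big(KL\Delta^{-2}\log n+K^2L^2\big).\tag{2}$$

### 3.2 Algorithm

OASM starts with one sample of each item. Let $T_i(t)$ be the number of samples of item $i$ after episode $t$, and let $\hat p_{i,s}$ be the fraction of successes in its first $s$ samples. In episode $t$, the algorithm sets

$$u_i^t=\hat p_{i,s}+c_{t,s},\qquad s=T_i(t-1),\qquad c_{t,s}=\sqrt{2\log t/s}.$$

At each step, it chooses an unchosen item that maximizes $u_i^t\bar g_i(\mathbf y)$. The radius in [4] uses $\log(t-1)$, which is undefined in the first episode, so we shift the clock by one.

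### 3.3 Analysis

A *mistake* is the first choice in an episode that differs from the choice of $\pi^g$. It is *early* if it occurs before step $K$.

Let $N$ be the set of items that $\pi^g$ chooses in no context. For $i\in N$, define

$$\theta_i(\mathbf y)=\frac{g^*(\mathbf y)}{\bar g_i(\mathbf y)}\in(p_i,\infty],\qquad \theta_i=\min_{\text{contexts }\mathbf y}\theta_i(\mathbf y),\qquad \delta_i=\theta_i-p_i.$$

The *threshold* $\theta_i(\mathbf y)$ is the value that $p_i$ would need for item $i$ to compete in $\mathbf y$. Note that $\Delta\le\delta_i<\infty$. Let $\mathcal M_i$ be the set of contexts that attain the minimum. Finally, put

$$\Lambda=K\log\frac1\rho+\log\frac L\Delta,\qquad B(n)=\frac{KL}{\Delta^2}\min\{\log n,\Lambda\}+\frac L\Delta\log n.$$

**Theorem 1.** *There is an absolute constant $C$ such that OASM satisfies $R(n)\le C\,B(n)$ for every problem in $\mathcal P$ and every $n\ge2$. The expected number of early mistakes over all episodes is at most $CL\Lambda/\Delta^2$.*

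*Proof.* The argument has three parts. First, we separate the two kinds of mistakes. Within the first $n$ episodes, let $M(n)$ be the expected number of early mistakes and $Q(n)$ the expected sum of the gaps of last-step mistakes.

An episode without a mistake has zero regret, and any episode has regret in $[-K,K]$. The conditional expected regret of a last-step mistake is exactly its gap, because the two states involved are still unobserved. So for $0\le n'\le n$,

$$\big|R(n)-R(n')-[Q(n)-Q(n')]\big|\le K\,[M(n)-M(n')].\tag{3}$$

Second, we show that thresholds are smallest at the last step. Let $i\in N$ and $\mathbf y\in\mathcal Y_k$ with $k<K$. Let $\mathbf y'\in\mathcal Y_{k+1}$ be the context reached when $i^*(\mathbf y)$ fails. The failure removes the best item and changes no other gain. Thus $\bar g_i(\mathbf y')=\bar g_i(\mathbf y)$ and $g^*(\mathbf y')\le g^*(\mathbf y)-\Delta$. Since $1/\bar g_i(\mathbf y')\ge\max\{1,\theta_i(\mathbf y')\}$,

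$$\theta_i(\mathbf y)\ \ge\ \theta_i(\mathbf y')+\frac{\Delta}{\bar g_i(\mathbf y')}\ \ge\ \theta_i+\Delta\max\{1,\theta_i\}.\tag{4}$$

For $0<\varepsilon\le\Delta$, call a mistake that chooses $i$ in $\mathbf y$ *$\varepsilon$-far* if either $i\notin N$ or $\theta_i(\mathbf y)\ge\theta_i+\varepsilon\max\{1,\theta_i\}$. By (4), every early mistake is $\varepsilon$-far. Lemma 2 in the Appendix shows that the expected number of $\varepsilon$-far mistakes after episode

$$n_\varepsilon=\big\lceil(2^{15}L\rho^{-K}\varepsilon^{-5})^2\big\rceil$$

is at most $2^{15}L/\varepsilon^2$. Because $\Lambda\ge2\log2$, we also have

$$\Lambda\le\log n_\Delta\le31\log 2+10\Lambda\le26\Lambda.\tag{5}$$

Finally, we count. Lemma 1(a,c) bounds the mistakes up to episode $n_\Delta$, so

$$M(n)\le\frac{8L}{\Delta^2}\log\min\{n,n_\Delta\}+4L+\frac{2^{15}L}{\Delta^2}.$$

By Lemma 1(a,b), outside an expected $4L$ episodes, a mistake on an item with $s$ samples has its gap in $[\Delta,2c_{n,s}]$. Hence

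$$Q(n)\le4L+L\sum_{1\le s\le 8\Delta^{-2}\log n}2c_{n,s}\le4L+\frac{16L}{\Delta}\log n.$$

The theorem follows from (3) and (5). ∎

**Theorem 2.** *For every problem in $\mathcal P$, we have $\mathcal M_i\subseteq\mathcal Y_K$ for all $i\in N$, and OASM satisfies*

$$\sum_{i\in N}\min_{\mathbf y\in\mathcal M_i}\frac{2\bar g_i^2(\mathbf y)}{\Delta_i(\mathbf y)}\le\liminf_{n\to\infty}\frac{R(n)}{\log n}\le\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\sum_{i\in N}\max_{\mathbf y\in\mathcal M_i}\frac{2\bar g_i^2(\mathbf y)}{\Delta_i(\mathbf y)}\le\frac{2L}\Delta.$$

*In particular, this gives the exact limit when each $\mathcal M_i$ is a single context.*

*Proof.* The inclusion follows from (4). Take $\varepsilon$ so small that every mistake is $\varepsilon$-far, except those that choose some $i\in N$ in a context of $\mathcal M_i$. By Lemma 2(a), the far mistakes have a finite expected number.

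Every choice of $i\in N$ is a mistake or follows an early mistake in the same episode. So the expected number of mistakes on $i$ in $\mathcal M_i$ is $\mathbb E\,T_i(n)-O(1)$.

Consider a regular episode with $s=T_i(t-1)>\sigma_i$, in the notation of Lemma 1. A mistake on $i$ requires $u_i^t\ge\theta_i$, and so $c_{t,s}\ge\delta_i-\varepsilon/8$. Therefore

$$\mathbb E\,T_i(n)\le\frac{2\log n}{(\delta_i-\varepsilon/8)^2}+O(1).$$

Letting $\varepsilon\to0$ and using Lemma 2(b), we get $\mathbb E\,T_i(n)/\log n\to2/\delta_i^2$. Each mistake on $i$ in $\mathbf y\in\mathcal M_i$ has gap $\Delta_i(\mathbf y)=\delta_i\bar g_i(\mathbf y)$. Now apply (3). ∎

## 4 Lower Bound

### 4.1 Construction

The problem has three stages. The first items generate a random address. At certain rare addresses, a *decoy* nearly ties with the greedy item, the *guard*. If the decoy succeeds, it diverts all later choices from disjoint good items to overlapping bad ones.

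Assume that $K\ge40$ and $5K\le L\le2^{K/5}$. Set

$$\eta=\frac1{100K},\qquad \Gamma=\frac{\eta}{4K},$$

and assume that $\Delta\le\Gamma$. The construction has two parameters: a probability $r\in[1/2,1-\rho]$, and an even integer $m$ with $2\lceil\log_2L\rceil\le m\le K/2$. The items are:

- address items $x_1,\dots,x_m$, which succeed with probability $r$;
- good items $a_1,\dots,a_K$, bad items $b_1,\dots,b_K$, and a guard $z$;
- a set $D$ of $L-m-2K-1\ge L/3$ decoys.

All items other than the address items succeed with probability $1/2$. Each decoy $d$ receives a different set $S_d$ of $m/2$ address items. This is possible because $\binom m{m/2}\ge2^{m/2}\ge L$.

The function $h$ is the total weight of the covered elements. The shared elements are as follows.

| One element for each | Covered by | Weight |
|---|---|---|
| pair of an address item and a good, bad, or guard item | the two items | $2\eta$ |
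| address item $x_j$ | $x_j$ and all decoys $d$ with $x_j\notin S_d$ | $4\eta$ |
| good–bad pair, and unordered pair of distinct bad items | the two items | $\eta$ |
| bad item $b_j$ | $b_j$, $z$, and all decoys | $\eta$ |
| good item $a_j$ | $a_j$ and all decoys | $3\eta$ |
| guard $z$ | $z$ and all decoys | $1/4$ |

Each item covers shared weight at most $0.3$, and each address item at most $0.1$. We add one private element per item, with the positive weight that makes

$$h(\{x_j\})=1-\tfrac{\eta j}K,\qquad h(\{z\})=\tfrac12+\eta m,\qquad h(\{d\})=\tfrac12-2\Delta,$$

$$h(\{a_j\})=h(\{z\})-\tfrac{\eta j}K,\qquad h(\{b_j\})=h(\{z\})-\eta-\tfrac{\eta(j-1/2)}K.$$

By Lemma 3, this problem belongs to $\mathcal P$, and $\pi^g$ first chooses all address items and then $z$. Let $\mathbf y_d\in\mathcal Y_{m+1}$ be the context in which the successful address items are exactly $S_d$. Its probability is

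$$q=(r(1-r))^{m/2}\le L^{-2}.$$

### 4.2 Analysis

**Theorem 3.** *There are absolute constants $c_0,C_0>0$ with the following property. Suppose that*

$$K\ge C_0,\qquad 5K\le L\le2^{K/5},\qquad \Delta\le c_0/K^2,\qquad \rho\le1/4,\qquad n\ge(L/\Delta)^8.$$

*Then OASM has regret $R(n)\ge c_0B(n)$ on some weighted coverage problem in $\mathcal P(L,K,\Delta,\rho)$.*

*Proof.* Lemma 5 gives a coverage problem with regret at least $L\log n/(100\Delta)$. It remains to find one with regret $\Omega(KL\Delta^{-2}\min\{\log n,\Lambda\})$, since the worse of the two then proves the theorem. We do this in three steps for $n\le n_\Delta$, and treat longer horizons at the end.

**First, we choose the parameters.** Start with $r=1/2$ and the smallest $m$, for which $q\ge1/(4L^2)\ge n^{-1/2}$. Increase $m$ by two at a time up to $2\lfloor K/4\rfloor$, which divides $q$ by four each time. Then increase $r$ continuously to $1-\rho$, where $q\le\rho^{K/5}$.

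Among these values, take the smallest $q\ge n^{-1/2}$. Either $q\le4n^{-1/2}$ or $q\le\min\{\rho^{K/5},L^{-2}\}$. By (5),

$$\log\frac1{q\Delta}\ge\min\Big\{\frac{\log n}2,\frac\Lambda6\Big\}\ge\frac{\log n}{156}.$$

Let $n_1=\lceil10^{-8}\log n/(q\Delta^2)\rceil$. For small $c_0$, we have $\Delta\le10^{-8}$. Also $\Delta^{-2}\le n^{1/4}$. Therefore

$$L^2\le n_1\le\frac n2,\qquad \log n_1\ge\frac{\log n}{156},\qquad 2\le\frac{\log n}{10^8\Delta^2}\le qn_1\le\frac{2\log n}{10^8\Delta^2}.\tag{6}$$

**Second, we account for all choices, including those with negative regret.** Let $V(\mathbf y)$ be the expected further reward of acting greedily from an observation $\mathbf y$ until $K$ items are chosen. Let $\operatorname{loss}(\mathbf y,i)$ be $V(\mathbf y)$ minus the expected further reward of choosing $i$ first and acting greedily afterwards. By telescoping, as in [8], $R(n)$ is the expected sum of the losses of all choices of OASM.

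Every loss is at least $-K$, and a greedy choice has zero loss. By Lemma 4, $\operatorname{loss}(\mathbf y_d,d)\ge\kappa K$, where $\kappa=1/20000$.

Call a choice *gross* if its gap is at least $\Gamma$. Let $Z$ count the gross choices in the first $n$ episodes. Lemma 1(a,c) gives

$$\mathbb EZ\le\frac{8L\log n}{\Gamma^2}+4LK\le\frac{9L\log n}{\Gamma^2}\le\frac{\kappa}{100}Lqn_1.\tag{7}$$

The last inequality holds for small $c_0$, by (6) and $\Delta/\Gamma\le400c_0$.

By Lemma 3, the only choices that are neither greedy nor gross select a decoy $d$ before $z$, after the full address $S_d$ is observed. An episode contains at most one such choice. If the episode has no gross choice, that choice is made at $\mathbf y_d$. So if $F$ counts the episodes in which some $d$ is chosen at $\mathbf y_d$, then

$$R(n)\ge\kappa K\,\mathbb EF-2K\,\mathbb EZ.\tag{8}$$

**Finally, we bound $\mathbb EF$.** Call $d$ *tempting* in episode $t$ if

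$$u_d^t\,\bar g_d(\mathbf y_d)>u_z^t\,\bar g_z(\mathbf y_d),\qquad\text{that is,}\qquad u_d^t\,(\tfrac12-2\Delta)>\tfrac12u_z^t.$$

Fix $t\in(n_1,2n_1]$ and draw $d$ uniformly from $D$, independently of the run. We exclude three events.

- By Lemma 3, every choice of $d$ is gross or occurs in an episode with $\phi\sim\mathbf y_d$. Hence $\mathbb E\,T_d(2n_1)\le1+2qn_1+\mathbb EZ/|D|\le3qn_1$. So $T_d(2n_1)>12qn_1$ with probability at most $1/4$.
- An episode in which $z$ is not chosen has a gross choice, or has $\phi\sim\mathbf y_{d'}$ for some decoy $d'$. Up to $n_1$, the expected number of these episodes is at most $2Lqn_1\le2n_1/L$. So $T_z(n_1)<n_1/2$ with probability at most $4/L\le1/8$.
- By Lemma 1(a) and $t>L^2$, episode $t$ is irregular with probability at most $1/8$.

With probability at least $1/2$, none of these events occurs. Put $v=0.1\sqrt{\log t/(6qn_1)}$, and note that $v\ge8\Delta$ by (6). Lemma 1(b) then gives

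$$u_d^t\ge\tfrac12+v,\qquad u_z^t\le\tfrac12+4\sqrt{\log t/n_1}=\tfrac12+40\sqrt{6q}\,v\le\tfrac12+\tfrac v2,$$

where we used $q\le L^{-2}$ and $L\ge200$. Since $v(1/4-2\Delta)>\Delta$, the decoy is tempting.

Whether $d$ is tempting is determined before episode $t$, and so is independent of $\phi_t$. Thus the expected number of episodes in $(n_1,2n_1]$ with $\phi_t\sim\mathbf y_d$ for a tempting $d$ is at least $|D|qn_1/2\ge Lqn_1/6$. In each of them, OASM makes a gross choice or chooses $d$ at $\mathbf y_d$. Hence $\mathbb EF\ge Lqn_1/6-\mathbb EZ$. By (6)–(8),

$$R(n)\ge\frac\kappa6KLqn_1-3K\,\mathbb EZ\ge\frac{\kappa}{8\cdot10^8}\cdot\frac{KL}{\Delta^2}\log n.\tag{9}$$

For $n>n_\Delta$, use the problem built for the horizon $n_\Delta$. This is allowed because $n_\Delta\ge L^2\,2^{2K}\Delta^{-10}\ge(L/\Delta)^8$. Since $Q$ is nondecreasing, (3) and Lemma 2(a) give

$$R(n)\ge R(n_\Delta)-2^{15}KL/\Delta^2.$$

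We have $\log n_\Delta\ge\Lambda\ge K\ge C_0$. For large $C_0$, the subtracted term is at most half of the bound (9) at $n_\Delta$. So $R(n)=\Omega(KL\Lambda/\Delta^2)$. ∎

### 4.3 Discussion of Theoretical Results

In the range of Theorem 3, the worst-case regret of OASM on $\mathcal P$ is $\Theta(B(n))$. This has three consequences for the bound (2).

First, its leading term has the right order for all $n\le\rho^{-K}$ in that range. Since $\rho$ may be arbitrarily small, no analysis of OASM in terms of $L$, $K$, $\Delta$, and $n$ alone can improve it there.

Second, on a fixed problem in $\mathcal P$, the inverse squared gap and the remaining reward affect only a bounded part of the regret. The logarithmic growth comes entirely from the last step, and only from items that the greedy policy never uses. By Lemma 5, no learner improves the order $L\Delta^{-1}\log n$ of this part in the worst case.

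Third, the bounded part can take exponentially long to accumulate. With the smallest value of $q$, all mistakes counted in (9) occur after episode $\rho^{-K/5}$. They are numerous because the address is rare. By the time a decoy gets its trials, the factor $\log t$ in its confidence radius is already of order $\Lambda$.

## 5 Related Work

The model, the algorithm, and the idea of examining the first deviation in an episode are due to Gabillon et al. [4]. Lemma 1 is the usual analysis of UCB1 [3]. Lemma 5 is a standard change-of-measure argument [11, 2], included to cover adaptive choices at a finite horizon.

The closest lower bounds concern non-adaptive greedy benchmarks. Lin, Li, and Chen [13] prove an $\Omega(\Delta^{-2}\log n)$ bound for a greedy learning problem outside model (1). Kong et al. [10] prove such a bound for Thompson sampling on a two-step probabilistic coverage problem. The idea that an early near tie can cause a large loss comes from this line of work. Our construction adds a random address that gives each of $\Omega(L)$ decoys its own rare near tie, and a diversion that costs $\Omega(K)$. It also has to control negative regret. In contrast to those results, Theorem 2 shows that no fixed problem in $\mathcal P$ makes OASM pay the squared gap asymptotically.

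For additive rewards, it is known that exploration should displace only the worst chosen item [2, 9]. It is also known that varied contexts can supply free or cheap exploration [6, 15]. Inequality (4) shows that failures create suitable contexts for every reward of the form (1), and Lemma 2 shows that unmodified OASM comes to use them.

Other results use different benchmarks. Agarwal et al. [1], Hu and Ghuge [7], and Zhuo and Nagarajan [16] give gap-free semi-bandit bounds. For stochastic submodular maximization with an approximate solver, these compare with a fraction of the optimum. Tajdini et al. [14] study a robust greedy benchmark under full-bandit feedback.

## 6 Conclusions

We determined the worst-case regret of OASM up to an absolute constant in the range of Theorem 3. We also determined its logarithmic coefficient on every problem in $\mathcal P$, up to ties between thresholds. Early mistakes can be as costly as the analysis of [4] allows, and can persist for exponentially long, but their total expected cost is finite.

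The results have three limitations. The squared-gap lower bound is for OASM, not for all learners. The construction needs $L\le2^{K/5}$ and $\Delta=O(K^{-2})$, and its constants are not optimized. Inequality (4) needs failures to leave all gains unchanged, so our upper bounds do not cover the categorical model of [4, Appendix B].

## A Technical Lemmas

The decision to choose an item is independent of its current state. So the samples of each item form an i.i.d. sequence, which we extend by independent draws if it is finite. Call episode $t$ *regular* if $|\hat p_{i,s}-p_i|\le0.9\,c_{t,s}$ for all $i$, where $s=T_i(t-1)$.

**Lemma 1.** *OASM has the following properties.*

*(a) Episode $t$ is irregular with probability at most $2Lt^{-2.24}$. The expected number of irregular episodes is at most $4L$.*

*(b) In a regular episode, $0.1\,c_{t,s}\le u_i^t-p_i\le2c_{t,s}$ for all $i$, where $s=T_i(t-1)$. If item $i$ is chosen at any observation $\mathbf y$ in that episode, then $u_i^t\bar g_i(\mathbf y)\ge g^*(\mathbf y)$ and $\Delta_i(\mathbf y)\le u_i^t-p_i$.*

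*(c) For each $i$ and $x>0$, the regular episodes up to $t$ contain at most $8\log t/x^2$ choices of $i$ with gap at least $x$.*

*(d) For $\varepsilon>0$, let $\sigma_i$ be the largest $s$ with $|\hat p_{i,s}-p_i|>\varepsilon/8$, or zero if there is none. Then $\mathbb E\sigma_i\le64/\varepsilon^2$.*

*Proof.* For (a), Hoeffding's inequality gives probability at most $2t^{-3.24}$ for each item and each $s\le t$. Take a union bound and sum over $t$.

The first claim of (b) is immediate. It implies that the index of the best item is at least $g^*(\mathbf y)$, and the chosen item has at least that index. Subtract $g_i(\mathbf y)$ and use $\bar g_i\le1$.

For (c), each such choice has a different value of $s\ge1$, and $x\le2c_{t,s}$ by (b).

For (d), the processes $\exp(\pm\frac\varepsilon2s(\hat p_{i,s}-p_i)-s\varepsilon^2/32)$ are supermartingales by Hoeffding's lemma. Ville's inequality gives $P(\sigma_i\ge x)\le2e^{-x\varepsilon^2/32}$. Sum over $x\ge1$. ∎

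**Lemma 2.** *On every problem in $\mathcal P$, OASM satisfies the following.*

*(a) For $0<\varepsilon\le\Delta$, the expected number of $\varepsilon$-far mistakes after episode $n_\varepsilon$ is at most $2^{15}L/\varepsilon^2$.*

*(b) For $i\in N$, $\liminf_t\mathbb E\,T_i(t)/\log t\ge2/\delta_i^2$.*

*Proof.* For each item $i$, fix a context $\mathbf y^i$. If $i\in N$, take it from $\mathcal M_i$. Otherwise, take one in which $\pi^g$ chooses $i$. For $i\in N$, write $w_i=\varepsilon\max\{1,\theta_i\}$.

Fix $t>n_\varepsilon$, and put $W=\lfloor\varepsilon t/8\rfloor$ and $\mu=\rho^KW$. Since $W\ge\varepsilon t/16$ and $t\ge\sqrt t\log t$,

$$\mu\ge2^{11}L\varepsilon^{-4}\log t.$$

Consider the windows $[t-2W,t-W)$ and $[t-W,t)$. Let $\mathcal E_t$ be the event that all episodes in $[t-2W,t]$ are regular and that, for every $i$, each window has at least $\mu/2$ episodes with $\phi\sim\mathbf y^i$. By Lemma 1(a) and a Chernoff bound,

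$$P(\mathcal E_t^c)\le2Lt\,(t/2)^{-2.24}+2Le^{-\mu/8}\le12Lt^{-1.24}.\tag{10}$$

Assume $\mathcal E_t$. By Lemma 1(c), the windows contain at most $8L\log t/\varepsilon^2\le\mu/4$ mistakes. So each window has at least $\mu/4$ mistake-free episodes that pass through each $\mathbf y^i$.

The first window gives every $j\notin N$ at least $\mu/4$ samples. Therefore

$$u_j^\tau-p_j\le2\sqrt{8\log t/\mu}\le\varepsilon^2/8\qquad\text{for all }\tau\in[t-W,t].\tag{11}$$

By Lemma 1(b), episode $t$ has no mistake on such an item.

Now let $i\in N$. Take a mistake-free episode $\tau$ in the second window that passes through $\mathbf y^i$. There, OASM prefers $i^*(\mathbf y^i)\notin N$ to $i$. By (11) and $g^*(\mathbf y^i)\ge\varepsilon$,

$$u_i^\tau\bar g_i(\mathbf y^i)\le g^*(\mathbf y^i)(1+\varepsilon/8),\qquad\text{and so}\qquad u_i^\tau\le\theta_i+w_i/8.\tag{12}$$

Write $s'=T_i(\tau-1)$ and $s=T_i(t-1)\ge s'$. Since $\tau\ge(1-\varepsilon/8)t$, we have $\log t/\log\tau\le1+\varepsilon/4$. If $s'>\sigma_i$, then (12) yields

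$$c_{\tau,s'}\le\delta_i+w_i/4.\tag{13}$$

In that case, using $\varepsilon\le w_i$ and $\varepsilon\delta_i\le w_i$,

$$u_i^t\le p_i+\varepsilon/8+(1+\varepsilon/8)(\delta_i+w_i/4)<\theta_i+w_i.$$

Suppose that episode $t$ has an $\varepsilon$-far mistake on $i$. By Lemma 1(b), $u_i^t\ge\theta_i+w_i$. So we must have $s'\le\sigma_i$. Moreover, by (12) and regularity,

$$2c_{t,s}\ge u_i^t-p_i>u_i^\tau-p_i\ge0.1\,c_{\tau,s'}.$$

Thus $s\le400s'\log t/\log\tau\le500\sigma_i$.

Each mistake on $i$ increases $T_i$. Hence at most $500\sigma_i$ episodes $t>n_\varepsilon$ have both $\mathcal E_t$ and an $\varepsilon$-far mistake on $i$. By Lemma 1(d) and (10), the expected total is at most $32000L/\varepsilon^2+50L$. This proves (a).

For (b), on $\mathcal E_t$, regularity and (12) give $0.1\,c_{\tau,s'}\le\delta_i+w_i/8$. So $s'$ is at least a fixed positive multiple of $\log t$. Since $\sigma_i$ is finite almost surely, (13) holds with probability tending to one. When it holds,

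$$T_i(t)\ge s'\ge\frac{2\log(t/2)}{(\delta_i+w_i/4)^2}.$$

Take expectations, let $t\to\infty$, and then let $\varepsilon\to0$. ∎

The next two lemmas concern the problem of Section 4.1. For an observation, we use the following notation:

- $S$ is the set of successful address items;
- $\alpha$ and $\beta$ are the numbers of successful good and bad items;
- $\chi\in\{0,1\}$ indicates that a decoy has succeeded;
- $\omega\in\{0,1\}$ indicates that a decoy or the guard has succeeded.

Call an unchosen decoy $d$ *active* if all address items are chosen, $S=S_d$, and $\alpha=\omega=0$. At most one decoy is active.

**Lemma 3.** *Consider any observation with fewer than $K$ chosen items.*

*(a) The greedy item is unique. It is an address item if one is unchosen. Otherwise it is $z$, if $z$ is unchosen and $\omega=0$. Otherwise it is the active decoy, if there is one. Otherwise it is a good or bad item.*

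*(b) Every other unchosen item has gap at least $\Gamma$, except that an active decoy has gap $\Delta$ while $z$ is unchosen.*

*Proof.* The gain of $x_j$ is $1-\eta j/K$ minus an integer multiple of $\eta$. So the gains of two address items differ by at least $\eta/K$, and their expected gains by at least $\Gamma$. Their expected gains exceed $0.44$, while those of all other items are below $0.26$. This settles the case where an address item is unchosen.

Otherwise, all unchosen items have probability $1/2$. A gap of $\Gamma$ then corresponds to a difference of $\eta/(2K)$ in gain. Put $\lambda=\frac12+\eta m-2\eta|S|-\eta\beta$. From the table,

$$\bar g_{a_j}=\lambda-3\eta\chi-\frac{\eta j}K,\qquad \bar g_{b_j}=\lambda-\eta(1+\alpha+\omega)-\frac{\eta(j-1/2)}K.\tag{14}$$

If $\omega=0$, then $\bar g_z=\lambda$ and

$$\bar g_d=\tfrac12-2\Delta-4\eta|S\setminus S_d|-\eta\beta-3\eta\alpha=\lambda-2\Delta-2\eta|S\triangle S_d|-3\eta\alpha,$$

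where we used $|S\triangle S_d|=2|S\setminus S_d|+m/2-|S|$. If $\omega=1$, the guard and all decoys have gain at most $\lambda-1/4$.

Some good item is unchosen, and its gain is at least $\lambda-\eta-3\eta\chi$. It beats every inactive decoy by at least $\eta$. When $\omega=1$, it also beats the guard by at least $\eta$. The remaining candidates are:

- the guard, with gain $\lambda$;
- an active decoy, with gain $\lambda-2\Delta\ge\lambda-\eta/(2K)$;
- good and bad items, with gains $\lambda-e\eta/(2K)$ for integers $e\ge2$.

These integers are distinct, since they vary with $j$ and are even for good items and odd for bad items. Both claims follow. ∎

**Lemma 4.** *For every decoy $d$, $\operatorname{loss}(\mathbf y_d,d)\ge K/20000$.*

*Proof.* At $\mathbf y_d$, we have $\lambda=1/2$, and $k=K-m\ge K/2$ steps remain. The greedy policy tries $z$, and tries $d$ if $z$ fails. The deviating policy tries $d$, and tries $z$ if $d$ fails.

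By Lemma 3 and (14), either policy then chooses $b_1,b_2,\dots$ if it saw $d$ succeed, and $a_1,a_2,\dots$ otherwise. Before $b_j$ is chosen, the expected value of $\beta$ is $(j-1)/2$. So the $j$-th good and bad items yield, in expectation,

$$\gamma_j=\frac12\Big(\frac12-\frac{\eta j}K\Big),\qquad \gamma_j'=\frac12\Big(\frac12-\frac{\eta(j-1)}2-2\eta-\frac{\eta(j-1/2)}K\Big)\le\gamma_j-\frac{\eta j}4.$$

Condition on the states of $z$ and $d$. The four cases are equally likely.

| Successful items | Greedy return minus deviating return |
|---|---|
| neither | $0$ |
| only $z$ | $\gamma_{k-1}$ |
| only $d$ | $-\gamma'_{k-1}$ |
| both | $2\Delta+\sum_{j=1}^{k-1}(\gamma_j-\gamma_j')$ |

The middle two rows have a nonnegative sum. Therefore the loss is at least $\eta k(k-1)/32\ge\eta K^2/192\ge K/20000$. ∎

**Lemma 5.** *Let $L\ge2K$, $\Delta\le1/(16K)$, $\rho\le1/4$, and $n\ge(L/\Delta)^8$. Every learner has regret at least $L\log n/(100\Delta)$ on some problem in $\mathcal P$ with $h(X)=|X|$.*

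*Proof.* In the base problem, let $p_j=\frac12+2(K-j+1)\Delta$ for $j\le K$, and $p_i=\frac12$ for $i>K$. For each $i>K$, form an alternative by raising $p_i$ to $\frac12+3\Delta$. All these problems belong to $\mathcal P$.

Let $H_i=T_i(n)-1$ be the number of episodes in which $i$ is chosen. The base regret is at least $2\Delta\sum_{i>K}\mathbb EH_i$. The regret in alternative $i$, whose law we denote by $P_i$, is at least $\Delta\,\mathbb E_i[n-H_i]$.

We may assume that all these regrets are at most $L\log n/\Delta$. By Markov's inequality and the assumption on $n$,

$$P(H_i\ge n/2)+P_i(H_i<n/2)\le\frac{3L\log n}{n\Delta^2}\le\frac1{2\sqrt n}.$$

By the Bretagnolle–Huber inequality [12, Theorem 14.2], the left side is at least $\frac12\exp(-\mathrm{KL}(P\,\|\,P_i))$. The chain rule for divergence [12, Lemma 15.1] gives

$$\mathrm{KL}(P\,\|\,P_i)=(\mathbb EH_i+1)\,\mathrm{kl}\big(\tfrac12,\tfrac12+3\Delta\big)\le36\Delta^2(\mathbb EH_i+1).$$

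Hence $\mathbb EH_i\ge\log n/(72\Delta^2)-1\ge\log n/(100\Delta^2)$. Summing over the $L-K\ge L/2$ items $i>K$ bounds the base regret as claimed. ∎
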